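# Optimal Wealth Regret for Sim-to-Real Performance Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an operator certifies a robot's mean performance by betting on real trials, with advice from $K$ simulators. How much log wealth must be given up to an oracle that knows the real mean and variance? Chen and Weng bound this *wealth regret* after $t$ trials by $O(t\sqrt{\epsilon_K}+t^{3/4}(\log K)^{1/4})$, where $\epsilon_K$ is the error of the best simulator. A universal portfolio, which ignores the simulators, achieves $\frac12\log t+O(1)$. This paper improves on both, with three contributions. (i) An anytime-valid algorithm whose regret is logarithmic in $t\epsilon_K$, with constants free of all variances. (ii) Matching lower bounds. For full Kelly stakes, over banks with spacing at least $\gamma$ and error at most $\epsilon$, the minimax regret is
$$\log\min\big\{\sqrt t,\ \min\{K,1/\gamma\}\sqrt{1+t\epsilon}\big\}+O(1).$$
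For each individual bank in a regular region, we determine it up to constants. (iii) A bank on which the algorithm pays the optimal $\frac12\log K+O(1)$, while every mixture of constant stakes eventually pays at least $\log K-1$.

**Notation:** $\mathbb Z_K=\{1,\dots,K\}$. A law on $[0,1]$ with mean $m$ and standard deviation $s>0$ has the *pair* $z=m+is\in\mathbb C$, and $\sigma_z=s\le\frac12$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

## I. Introduction

Real robot trials are costly and simulated ones are cheap. Chen and Weng [1] let a bank of simulators guide bets on the real outcomes, and convert the resulting wealth into a certificate for the mean. **This paper determines how much such a bank can save, and how to bet so as to save it.**

Formally, let $y_1,y_2,\dots\in[0,1]$ be i.i.d. from $P$, with pair $z_*=\mu^*+i\sigma$. For each candidate mean $\mu$, a *strategy* chooses predictable stakes $\lambda_t(\mu)\in[-\frac1{1-\mu},\frac1\mu]$. Its wealth and certificate are
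$$M_t(\mu)=\prod_{\tau\le t}\big[1+\lambda_\tau(\mu)(y_\tau-\mu)\big],\qquad \mathcal C_t=\operatorname{hull}\Big\{\mu:\max_{\tau\le t}M_\tau(\mu)<1/\alpha\Big\}.$$
Fix $\kappa\in(0,1]$ and $\delta\in(0,1)$. Let $\operatorname{clip}_\delta$ be the projection onto $I_\mu=[-\frac{1-\delta}{1-\mu},\frac{1-\delta}{\mu}]$, where every wealth factor is at least $\delta$. The stake of a pair $z=m+is$ is
$$\ell_z(\mu)=\operatorname{clip}_\delta\Big\{\frac{\kappa(m-\mu)}{s^2+(m-\mu)^2}\Big\}=\operatorname{clip}_\delta\Big\{\kappa\operatorname{Re}\frac1{z-\mu}\Big\}.\tag{1}$$
The *ideal Kelly* oracle of [1] always stakes $\ell_{z_*}(\mu)$ and has wealth $M_t^*(\mu)$. As in [1], we study $\mathbb E[\overline{\mathcal R}_t]$, where
$$\mathcal R_t(\mu)=\log M_t^*(\mu)-\log M_t(\mu),\qquad \overline{\mathcal R}_t=\sup_\mu\max\{\mathcal R_t(\mu),0\}.$$
The candidates $0$ and $1$ are refuted by the first outcome that differs from them. Setting their wealth to $\infty$ from then on incurs no regret, so we take $\mu\in(0,1)$.

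### A. Wealth Regret (without Simulators)

Waudby-Smith and Ramdas [2] introduced stakes of the form (1) with empirical moments. Logarithmic regret bounds come from *mixtures of constant stakes*, $M_t(\mu)=\int W_{0,t}(\lambda,\mu)\,\nu_\mu(d\lambda)$, where
$$W_{n,t}(\lambda,\mu)=\prod_{n<\tau\le t}[1+\lambda(y_\tau-\mu)].$$
Cover and Ordentlich [3] prove that, on every two-asset market sequence, the best constant portfolio ends with at most $2\sqrt{t+1}$ times the wealth of the $\mathrm{Beta}(\frac12,\frac12)$ mixture. Orabona and Jun [4] brought this to confidence sequences. Take the two endpoints of $I_\mu$ as the assets, and call the mixture wealth $U_t(\mu)$. Then
$$\log M_t^*(\mu)-\log U_t(\mu)\le\tfrac12\log(t+1)+\log2.\tag{2}$$
Priors concentrated near the zero stake, following Robbins [5], do better for candidates near $\mu^*$ [4], [6], [7]. They do not lower the worst-case term $\frac12\log t$.

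### B. Wealth Regret (with Simulators)

A bank is a set $B=\{z_1,\dots,z_K\}$ of pairs. Its error is $\epsilon_K=\min_kD(z_*\|z_k)$, where
$$D(z_*\|z)=\frac12\Big[\log\frac{\sigma_z^2}{\sigma^2}+\frac{\sigma^2+(\mu^*-\operatorname{Re}z)^2}{\sigma_z^2}-1\Big].$$
The algorithm of [1] inserts trust-weighted averages of the simulators' moments into (1). With its best learning rate, [1, Theorem 1] gives
$$\mathbb E[\overline{\mathcal R}_t]=O\big(t\sqrt{\epsilon_K}+t^{3/4}(\log K)^{1/4}\big).$$
The constants are polynomial in $1/\delta$ and in the inverse of the smallest variance. Under a separation assumption, [1, Theorem 2] replaces the second term by the time needed to identify the best simulator.

Kilian, Cortinovis and Caron [8] instead use a Bayesian predictive, and bound the loss at a fixed candidate by its cumulative Wasserstein error. One can also average the wealths of finitely many alternatives, a standard device (see, e.g., [9]). Together with (2), this gives
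$$\min\big\{\tfrac12\log t,\ \log K+O(t\sqrt{\epsilon_K})\big\}+O(1).\tag{3}$$
We take (3) as the benchmark to beat. Both of its bank terms turn out to be suboptimal.

## II. Main Method

Our method advances on [1] and on (3) in three ways.

(i) The cost of simulator error falls from $t\sqrt{\epsilon_K}$ to $\frac12\log(1+t\epsilon_K)$, plus an unavoidable iterated logarithm when $\epsilon_K$ is unknown.

(ii) The bank size $K$ is replaced by an effective size, which is $O(\sqrt K)$ for a grid. No prior over constant stakes can achieve this.

(iii) The bounds are matched by lower bounds that hold for all strategies.

Several ingredients are borrowed. Trust weights come from [1], and mixing over scales from [4], [5]. Handing over from one predictor to another resembles the switch distribution [10]. The lower bounds adapt redundancy arguments from universal coding [11], [12]. All proofs are in Section V.

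### A. The warm-start betting algorithm

For a *resolution* $r\in[0,\frac15]$, scan the bank once, and discard $z'$ if a pair $z$ already kept satisfies $|z'-z|\le r\sigma_z$. Call the kept set $B_r$.

For a finite set $G\subset\mathbb C$, let $m_n(G)$ be the largest number of its points in a closed axis-parallel square of side $n^{-1/2}$. The *effective size* of the bank is the following minimum over integers, with $0^{-2}=\infty$:
$$\mathcal K(r)=\min_{1\le n\le r^{-2}}\sqrt n\;m_n(B_r).\tag{4}$$
Note that $1\le\mathcal K(r)\le|B_r|\le K$.

Let $\hat z_n=\hat\mu_n+i\hat\sigma_n$ combine the empirical mean and uncorrected standard deviation of $y_1,\dots,y_n$. The *trust weights* on $G$ are the probabilities
$$\pi_n^G(z)\propto\exp\big(-n|z-\hat z_n|^2/10\big).$$

> **Algorithm 1: Warm-Start Sim-to-Real Betting**
>
> **Given:** $B,\kappa,\delta,\alpha$, a weight $w_U>0$, and weights $w_r>0$ on countably many resolutions, with $w_U+\sum_rw_r=1$.
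>
> **For** each of these resolutions $r$, with $n$ attaining (4):
>
> 1. For $t\le n$, follow the universal portfolio: $M_t^r(\mu)=U_t(\mu)$.
> 2. For each $z\in B_r$ and $t>n$, spread bets around the stake of $z$:
> $$A^{z,r}_{n,t}(\mu)=\frac12\int_{-1}^1W_{n,t}\Big(\operatorname{clip}_\delta\Big\{\ell_z(\mu)+\frac{5\kappa ru}{|z-\mu|}\Big\},\mu\Big)\,du.$$
> 3. Divide the round-$n$ wealth by trust: $M^r_t(\mu)=U_n(\mu)\sum_{z\in B_r}\pi_n^{B_r}(z)A^{z,r}_{n,t}(\mu)$ for $t>n$.
>
> **Output:** the certificates $\mathcal C_t$ of $M_t=w_UU_t+\sum_rw_rM^r_t$.

The *default weights* need no tuning. They are $w_U=w_0=\frac13$ and
$$w_{r_j}=\frac13\Big(\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}\Big),\qquad r_j=\frac{2^{1-j}}5,\quad j\ge1.$$

### B. The coverage guarantee

**Proposition 1** (Anytime-valid coverage). *Algorithm 1 is a strategy with stakes in $I_\mu$. For every bank, $\mathbb P(\mu^*\in\mathcal C_t\text{ for all }t)\ge1-\alpha$.*

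The algorithm therefore uses the same simulator information, and obeys the same clipping, as that of [1].

### C. The tightness guarantee

Regret controls tightness because Algorithm 1 rejects $\mu$ once the oracle's wealth reaches $e^{\overline{\mathcal R}_t}/\alpha$.

#### 1) The expected wealth-regret bound in general

The first lemma makes the cost of moment error logarithmic. In [1, Lemma 1] that cost is linear.

**Lemma 1** (Logarithmic stability). *Let $r\in[0,\frac15]$ and $|z_*-z|\le2.2\,r\sigma_z$. Put $T_t=\frac12\sum_{\tau\le t}[1+(y_\tau-\mu^*)^2/\sigma^2]$. For every outcome sequence, every $\mu$ and every $n<t$,*
$$\log\frac{W_{n,t}(\ell_{z_*}(\mu),\mu)}{A^{z,r}_{n,t}(\mu)}\le\frac12\log\Big(1+\frac{\kappa^2r^2T_t}{\delta^2}\Big)+3.6.$$

The second lemma shows that a good simulator competes for trust only with its neighbors.

**Lemma 2** (Local trust). *If $z\in G$ and $|z-z_*|\le1.1/\sqrt n$, then $\mathbb E[\log(1/\pi_n^G(z))]\le\log(120\,m_n(G))$.*

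**Theorem 1** (Expected wealth regret). *For every bank, every $P$ and every $t$, Algorithm 1 satisfies*
$$\overline{\mathcal R}_t\le\tfrac12\log(t+1)+\log(2/w_U).\tag{5}$$
*Moreover, for each of its resolutions with $r^2\ge2\epsilon_K$,*
$$\mathbb E[\overline{\mathcal R}_t]\le\log\mathcal K(r)+\frac12\log\Big(1+\frac{\kappa^2r^2t}{\delta^2}\Big)+\log\frac1{w_r}+10.\tag{6}$$

The first three terms of (6) pay for finding a good simulator, correcting its error, and choosing the resolution. The additive constant has not been optimized.

#### 2) The bound in terms of bank size and spacing

Let $\gamma\le1$ be the smallest distance between distinct pairs of $B$, with $\gamma=1$ if there is only one pair.

**Corollary 1** (Tuning-free bound). *Use the default weights, and let $L=\log\log(16+\min\{t,1/\epsilon_K\})$. For all $t$,*
$$\mathbb E[\overline{\mathcal R}_t]\le\log\min\{K,1/\gamma\}+\tfrac12\log(1+t\epsilon_K)+L+2\log L+\log\tfrac1\delta+C.\tag{7}$$
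*If $\epsilon_K=0$, then $\mathbb E[\overline{\mathcal R}_t]\le\log\min\{K,1/\gamma\}+12$ for all $t$.*

**Remark 1** (Comparison under separation). An exact simulator now gives bounded regret without the separation assumption of [1, Theorem 2]. Under that assumption, each competitor's expected relative trust after $n$ outcomes is at most $\rho^n$, for some $\rho<1$ [1, Lemma 2]. By Jensen's inequality, the trust $\pi$ that [1] assigns to the reference simulator has $\mathbb E\log(1/\pi)\le\log(1+(K-1)\rho^n)$. This is at most $\log2$ for $n=\lceil\log K/\log(1/\rho)\rceil$.

Run Algorithm 1 on the unthinned bank with those weights and this $n$. If $r^2$ is at least twice the reference's error, our proof gives (6) with $\mathcal K(r)$ replaced by $\sqrt n$. The identification cost is then $\frac12\log n$, whereas in [1] it is linear in $n$.

#### 3) The matching lower bounds

The *minimax regret* of a bank is
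$$V_t(B,\epsilon)=\inf_{\text{strategies}}\ \sup_{P:\ \epsilon_K\le\epsilon}\mathbb E[\overline{\mathcal R}_t],$$
where the strategy may depend on $B$, $t$ and $\epsilon$. We compare it with
$$\Phi=\log\min\big\{\sqrt t,\ \mathcal K(r)\sqrt{1+t\epsilon}\big\},\qquad r=\min\big\{\tfrac15,\sqrt{2\epsilon+1/t}\big\}.\tag{8}$$

Ideal Kelly only approximates the log-optimal stake, so a lower bound needs laws on which it cannot be beaten. Define the *slope* of a law at a stake $\lambda$ as $\mathbb E[(y-\mu)/(1+\lambda(y-\mu))]$. Call a pair $z$ *regular* if there is a candidate $\mu$ such that:

- $\ell_z(\mu)$ lies in the interior of $I_\mu$;
- two finitely supported laws with pair $z$ have slopes of strictly opposite signs at $\ell_z(\mu)$.

In words, the moments alone do not reveal whether ideal Kelly overbets or underbets.

**Lemma 3** (Regular pairs). *Let $0<s^2<m(1-m)$. If $\kappa=1$, then $m+is$ is regular whenever $s<\min\{m,1-m\}$ or $2s^2\ge\delta$. For any $\kappa>\delta$, it is regular whenever $s$ is small enough given $m,\kappa,\delta$.*

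**Theorem 2** (Minimax wealth regret). *Let $t\ge1$ and $\epsilon\ge0$.*

*(i) For every bank, $V_t(B,\epsilon)\le\Phi+\log(1/\delta)+12$.*

*(ii) Let $\Theta$ be a compact set of regular pairs. Every bank $B\subset\Theta$ has $V_t(B,\epsilon)\ge c\,\Phi-C$, with $c,C$ depending only on $\Theta,\kappa,\delta$.*

*Now let $\kappa=1$ and $\delta\le\frac14$, and let constants depend on $\delta$.*

*(iii) Every bank of Bernoulli pairs with means in $[\delta,1-\delta]$ has $V_t(B,\epsilon)=\Phi+O(1)$.*

*(iv) Over all banks with at most $K$ pairs and spacing at least $\gamma\in(0,1]$,*
$$\sup_BV_t(B,\epsilon)=\log\min\big\{\sqrt t,\ \min\{K,1/\gamma\}\sqrt{1+t\epsilon}\big\}+O(1).$$

*(v) For each $K$ there is a bank of size $K$ on which, for every $t\ge16K^2$ and every strategy, some $P$ gives*
$$\mathbb E[\overline{\mathcal R}_t]\ge\log K+\tfrac12\log(1+t\epsilon_K)+\log\log(t/K^2)-C.$$

By part (v), the coefficient of $L$ in (7) cannot be reduced. A related adaptation cost, for rejection times near the zero stake, is proved in [7].

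**Remark 2** (What makes a bank useful). Up to the adaptation cost and constants, a bank improves on (2) when $\mathcal K(r)^2(\epsilon_K+1/t)\ll1$. For success-rate simulators, part (iii) shows that this condition is also necessary.

## III. Examples

Two analytic examples show that a sharper analysis of earlier methods could not give these results.

**(C1) Mixtures of constant stakes.** Let $K=N^2$. For $a,b\in\{0,\dots,N-1\}$, put $\beta=(aN+b)/K$ and $\theta=1-b/(2N)$. The *grid bank* consists of the pairs of the laws
$$P_{a,b}(0)=\tfrac\theta2\big(1-\tfrac\beta2\big),\qquad P_{a,b}(\tfrac12)=1-\theta,\qquad P_{a,b}(1)=\tfrac\theta2\big(1+\tfrac\beta2\big).$$

**Theorem 3** (No prior is optimal). *Let $\kappa=1$ and $\delta\le\frac14$. On the grid bank, the supremum of $\mathbb E[\overline{\mathcal R}_t]$ over all $P$ with $\epsilon_K=0$ is:*

*(i) at most $\frac12\log K+15$ for Algorithm 1 with default weights, for all $t$;*

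*(ii) at least $\frac12\log K-7$ for every strategy, for all $t\ge K$;*

*(iii) at least $\log K-1$ for every mixture of constant stakes, for all $t\ge t_0(K)$, even if the prior depends on $B$, $\mu$ and $t$.*

A mixture learns only from the payoffs of its stakes. Trust weights also read the observed second moment, which here resolves half of the uncertainty about the simulator.

**(C2) Moment averaging.** Call a strategy *moment-averaging* if it inserts into (1) predictable convex combinations of the bank's means and variances, with weights that do not depend on $\mu$. This includes the algorithm of [1] with any learning rate.

**Proposition 2** (Moment averaging has polynomial regret). *Let $\delta\le\frac12$. For each $t$ there is a bank with $K=2$ on which every moment-averaging strategy has $\mathbb E[\overline{\mathcal R}_t]\ge\kappa\sqrt t/840$ for some $P$ with $\epsilon_K=0$. There are also instances with $K=1$ and arbitrarily small $\epsilon_K>0$ on which $\mathbb E[\overline{\mathcal R}_t]\ge\kappa t\sqrt{\epsilon_K}/32$ for all $t$.*

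## IV. Future Work

The exact leading constant remains open for a general individual bank and for $\kappa<1$. We prove no minimax lower bound for $\kappa\le\delta$. Smaller additive constants and robot experiments are needed to judge the method on very few trials.

# Supplementary Material

## V. Proofs

### A. Proof of Proposition 1

The wealth $M_t(\mu)$ is a mixture of accounts whose stakes are predictable and lie in $I_\mu$. Each division at a round $n$ uses only $y_1,\dots,y_n$ and conserves wealth. Hence $M_t(\mu)=M_{t-1}(\mu)[1+\lambda_t(\mu)(y_t-\mu)]$, where $\lambda_t(\mu)\in I_\mu$ is the wealth-weighted average stake. So $M_t(\mu^*)$ is a nonnegative martingale starting at one. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$. ∎

### B. Proof of Lemma 1

If $r=0$, then $z=z_*$ and the left side is zero. Assume $r>0$, and put
$$h=\frac{5\kappa r}{|z-\mu|},\qquad \ell^*=\ell_{z_*}(\mu),\qquad X=\frac{\kappa^2r^2T_t}{\delta^2}.$$

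**Step 1: locate the oracle's stake.** Since $\sigma_z\le|z-\mu|$, we have $|z_*-z|\le2.2r|z-\mu|\le0.44|z-\mu|$. Thus $0.56\le|z_*-\mu|/|z-\mu|\le1.44$. Clipping is nonexpansive, so (1) gives
$$|\ell^*-\ell_z(\mu)|\le\frac{\kappa|z_*-z|}{|z_*-\mu||z-\mu|}\le\frac{2.2\,\kappa r}{0.56\,|z-\mu|}\le0.8h.$$
Write $\ell^*=\ell_z(\mu)+hu_0$ with $|u_0|\le0.8$.

**Step 2: bound the curvature.** Let $f(\lambda)=\log W_{n,t}(\lambda,\mu)$. On $I_\mu$ we have $f''\ge-H$, where $H=\delta^{-2}\sum_{\tau\le t}(y_\tau-\mu)^2$. By Cauchy–Schwarz,
$$(y-\mu)^2\le|z_*-\mu|^2\big[1+(y-\mu^*)^2/\sigma^2\big].$$
Therefore $h^2H\le25\cdot1.44^2\cdot2X\le104X$.

**Step 3: integrate on the favorable side.** Choose $\xi\in\{-1,1\}$ with $\xi f'(\ell^*)\ge0$, and let $v=1/(10\sqrt{1+X})$. For $u$ between $u_0$ and $u_0+\xi v$, the clipped stake equals $\ell^*+\xi x$ for some $0\le x\le hv$. By Taylor's theorem, its log wealth is at least $f(\ell^*)-Hh^2v^2/2\ge f(\ell^*)-0.52$. These $u$ lie in $[-1,1]$, so
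$$A^{z,r}_{n,t}(\mu)\ge\frac v2\,e^{f(\ell^*)-0.52}.$$
The claim follows from $\log20+0.52<3.6$. ∎

### C. Proof of Lemma 2

**Step 1: estimate the pair.** Let $\tilde\sigma^2=\frac1n\sum_{\tau\le n}(y_\tau-\mu^*)^2$. Then
$$\mathbb E(\tilde\sigma-\sigma)^2\le\frac{\operatorname{Var}(\tilde\sigma^2)}{\sigma^2}\le\frac{\mathbb E(y_1-\mu^*)^4}{n\sigma^2}\le\frac1n.$$
Since $\tilde\sigma^2=\hat\sigma_n^2+(\hat\mu_n-\mu^*)^2$, we have $|\tilde\sigma-\hat\sigma_n|\le|\hat\mu_n-\mu^*|$. Also $\mathbb E(\hat\mu_n-\mu^*)^2\le1/(4n)$. Minkowski's inequality gives $\mathbb E(\hat\sigma_n-\sigma)^2\le9/(4n)$, so $n\,\mathbb E|\hat z_n-z_*|^2\le2.5$. Hence
$$n\,\mathbb E|\hat z_n-z|^2\le(\sqrt{2.5}+1.1)^2\le7.2.$$

**Step 2: bound the normalizer.** Tile the plane by squares of side $n^{-1/2}$ with a vertex at $\hat z_n$. The normalizer of $\pi^G_n$ is at most
$$4m_n(G)\Big(\sum_{j\ge0}e^{-j^2/10}\Big)^2\le(2+\sqrt{10\pi})^2\,m_n(G)\le58\,m_n(G).$$
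The claim follows from $58e^{0.72}<120$. ∎

### D. Proof of Theorem 1

Inequality (5) follows from (2) and $M_t\ge w_UU_t$. If $t\le n$, then (6) follows from (2), $M_t\ge w_rU_t$ and $\mathcal K(r)\ge\sqrt n$. Assume $t>n$.

**Step 1: find a good kept simulator.** The inequality $x^2-1-2\log x\ge(x-1)^2$, applied to $x=\sigma/\sigma_{z_k}$, gives $2D(z_*\|z_k)\ge|z_*-z_k|^2/\sigma_{z_k}^2$. The best simulator thus has $|z_*-z_k|\le r\sigma_{z_k}$. Some $z\in B_r$ has $|z_k-z|\le r\sigma_z$, and so $\sigma_{z_k}\le(1+r)\sigma_z$. Hence
$$|z_*-z|\le r(2+r)\sigma_z\le2.2\,r\sigma_z\le1.1/\sqrt n.$$
Both lemmas therefore apply to this nonrandom $z$.

**Step 2: add the costs.** We have $M_t\ge w_rU_n\pi_n^{B_r}(z)A^{z,r}_{n,t}$. By (2) and Lemma 1,
$$\mathcal R_t(\mu)\le\log\frac{2\sqrt{n+1}}{w_r}+\log\frac1{\pi_n^{B_r}(z)}+\frac12\log\Big(1+\frac{\kappa^2r^2T_t}{\delta^2}\Big)+3.6.$$
The right side is nonnegative and free of $\mu$, so it bounds $\overline{\mathcal R}_t$. Take expectations, using Lemma 2, Jensen's inequality and $\mathbb ET_t=t$. Since $\sqrt n\,m_n(B_r)=\mathcal K(r)$ and $\log(2\sqrt2\cdot120)+3.6<10$, we obtain (6). ∎

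### E. Proof of Corollary 1

**Step 1: use the spacing.** Take $n=\lfloor2/\gamma^2\rfloor+1\le3/\gamma^2$. A square of side $n^{-1/2}$ has diameter less than $\gamma$, so $m_n(B_r)=1$. This $n$ is allowed in (4) if $\gamma\ge\sqrt3r$. Thus, for every $r$,
$$\mathcal K(r)\le\sqrt3/\gamma\quad\text{or}\quad\sqrt t\le\sqrt{3tr^2}/\gamma.\tag{9}$$
At $r=0$ the first case holds, and (6) gives the claim for $\epsilon_K=0$.

**Step 2: choose the resolution.** Let $\bar r=\sqrt{2\epsilon_K+1/t}$. If $\bar r>\frac15$, then $t<50(1+t\epsilon_K)$, and (5) gives (7).

Otherwise take $r=r_j\in[\bar r,2\bar r)$. Then $tr^2\le8(1+t\epsilon_K)$ and $4^j\le\min\{t,1/\epsilon_K\}$, so
$$\log(1/w_r)\le\log(j+2)+2\log\log(j+2)+C\le L+2\log L+C.$$
Now (6) gives (7) with $K$. The version with $1/\gamma$ follows from (6) in the first case of (9), and from (5) in the second. ∎

### F. Proof of Lemma 3

Let $z=m+is$ and $\Delta=m-\mu\ne0$, and suppose $\ell=\ell_z(\mu)$ is unclipped. Take a law with pair $z$ under which $y-\mu$ has two values $x_1,x_2$. Its slope at $\ell$ is $(\Delta+\ell x_1x_2)/[(1+\ell x_1)(1+\ell x_2)]$. This has the sign of $\Delta F$, where
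$$F=|z-\mu|^2+\kappa x_1x_2.$$
There are laws with pair $z$ on $\{0,2\mu_L\}$ and on $\{2\mu_R-1,1\}$, where
$$\mu_L=\frac{|z|^2}{2m}<\frac12<\mu_R=1-\frac{|1-z|^2}{2(1-m)}.$$

**Case 1: $\kappa=1$.** Expanding $\mathbb E[(y-\mu-x_1)(y-\mu-x_2)]=0$ gives $F=\Delta(x_1+x_2)$. The two slopes thus have the signs of $\mu_L-\mu$ and $\mu_R-\mu$. It suffices to find $\mu\in(\mu_L,\mu_R)\setminus\{m\}$ with an interior stake.

If $s<\min\{m,1-m\}$, then $m\in(\mu_L,\mu_R)$, and any $\mu\neq m$ close to $m$ works. If $2s^2\ge\delta$, assume by symmetry that $m\le\frac12$. We have $|z-\mu_R|=1-\mu_R<\frac12$. The raw stake $\ell$ at $\mu_R$ is negative, and
$$(1-\mu_R)|\ell|=\sqrt{1-s^2/|z-\mu_R|^2}<\sqrt{1-4s^2}\le1-\delta.$$
So any $\mu$ slightly below $\mu_R$ works.

**Case 2: $\kappa>\delta$.** Choose $x$ with $1-\kappa<\kappa mx<1-\delta$, and put $\mu=m-xs^2$. As $s\to0$, the raw stake tends to $\kappa x$, which is interior to $I_m$. The law on $\{m\pm s\}$ has $F=(1-\kappa)s^2+(1+\kappa)\Delta^2>0$. The law on $\{0,2\mu_L\}$ has $F=s^2(1-\kappa-\kappa mx+o(1))<0$. ∎

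### G. Proof of Theorem 2

**Step 1: prove (i).** If $2\epsilon+1/t\le\frac1{25}$, apply Theorem 1 with $w_U=w_r=\frac12$, and use $1+\kappa^2r^2t/\delta^2\le2(1+t\epsilon)/\delta^2$. Otherwise $t<50(1+t\epsilon)$. Then $\Phi\ge\frac12\log(t/50)$, and (2) suffices.

**Step 2: a Kraft-type inequality.** Let $G$ be a finite set of pairs. For each $z\in G$, let $\mathbb P_z$ be a law on a common finite space, under which $y_1,\dots,y_t$ are i.i.d. with pair $z$. Let $q$ be any probability mass function on that space, and put $D_z=\mathrm{KL}(\mathbb P_z\|q)$. By Jensen's inequality and Lemma 2,
$$\mathbb E_q[\pi_t^G(z)]\ge\mathbb E_z\Big[\frac{q}{\mathbb P_z}\,\pi_t^G(z)\Big]\ge\frac{e^{-D_z}}{120\,m_t(G)}.$$
Summing over $z$ gives
$$\sum_{z\in G}e^{-D_z}\le120\,m_t(G).\tag{10}$$

**Step 3: build a hard set.** In (ii) and (iii), the bank's standard deviations are at least a constant $\sigma_0>0$. Distinct points of $B_r$ are therefore more than $r\sigma_0$ apart.

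Put $\epsilon'=\min\{\epsilon,1\}$ and fix a small constant $a>0$. From each *parent* $z\in B_r$, form pairs by raising the mean by $j/\sqrt t$, for the integers $0\le j\le a\sqrt{t\epsilon'}$. Keep the standard deviation fixed in (ii), and keep the pair Bernoulli in (iii). Let $G$ be the set of all these pairs.

Each pair $z'$ is within $Ca\sqrt{\epsilon'}\le5Car$ of its parent $z$, and $D(z'\|z)\le C|z'-z|^2$. For small enough $a$, the following hold:

- Every law with pair in $G$ has $\epsilon_K\le\epsilon$.
- Pairs with different parents are at least $r\sigma_0/3\ge\sigma_0/(15\sqrt t)$ apart.
- In (iii), all means lie in $[\delta/2,1-\delta/2]$.

Pairs with the same parent are at least $1/\sqrt t$ apart. Each parent gives at least $\max\{1,a\sqrt{t\epsilon'}\}$ pairs, and $tr^2\le1+2t\epsilon'$. Hence
$$m_t(G)\le C,\qquad |G|\ge c\,|B_r|\,r\sqrt t\ge\tfrac c5\,e^\Phi.\tag{11}$$
The last inequality uses $r\sqrt t=\sqrt t/5$ when $r=\frac15$. Otherwise it uses $r\sqrt t\ge\sqrt{1+t\epsilon}$ and $|B_r|\ge\mathcal K(r)$.

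**Step 4: prove (iii).** Let $z$ be the pair of $\mathrm{Bernoulli}(p)$, with $p\in[\delta/2,1-\delta/2]$. Then $|z-\frac12|=\frac12$ and $\ell_z(\frac12)=4p-2$, so $M_t^*(\frac12)=2^t\,\mathbb P_z(y_1,\dots,y_t)$. For any strategy, $q=2^{-t}M_t(\frac12)$ is a probability mass function on $\{0,1\}^t$, and
$$\mathbb E_z[\overline{\mathcal R}_t]\ge\mathbb E_z[\mathcal R_t(\tfrac12)]=D_z.\tag{12}$$
By (10) and (11),
$$V_t(B,\epsilon)\ge\log\big(|B_r|\,r\sqrt t\big)-C\ge\Phi-C.\tag{13}$$

**Step 5: prove (iv).** The upper bound follows from (i), $\mathcal K(r)\le K$, (9) and $tr^2\le2(1+t\epsilon)$.

For the lower bound, let $B^N$ be the Bernoulli bank with means $\frac14+\frac{k-1}{2N}$, $k\in\mathbb Z_N$. Take $N=\max\{1,\min\{K,\lfloor1/(2\gamma)\rfloor\}\}$. This bank has the required size and spacing, and $N\ge\frac14\min\{K,1/\gamma\}$. Each kept pair accounts for at most $1+2rN$ simulators, so $|B^N_r|\ge\frac13\min\{N,1/r\}$. Insert this and $r\sqrt t\ge\min\{\sqrt t/5,\sqrt{1+t\epsilon}\}$ into the first inequality of (13).

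**Step 6: prove (v).** Use $B^K$, and let $J=\lfloor\sqrt t/(2K)\rfloor$. Let $G$ consist of the Bernoulli pairs obtained by raising each mean by $j/\sqrt t$, for $0\le j<J$. The means lie in $[\frac14,\frac34]$ and are $t^{-1/2}$-separated, so $m_t(G)\le2$. At offset $j$ we have $t\epsilon_K\le Cj^2$.

Let $g$ be the maximum over $G$ of $D_z-\log K-\frac12\log(1+t\epsilon_K)$, with $D_z$ as in (12). By (10),
$$240\ge e^{-g}\sum_{j<J}(1+Cj^2)^{-1/2}\ge c\,e^{-g}\log(J+1).$$
Since $J+1\ge(t/K^2)^{1/4}$, we get $g\ge\log\log(t/K^2)-C$.

The remaining steps prove (ii).

**Step 7: make ideal Kelly exactly optimal.** Fix $z_0\in\Theta$, a candidate $\mu_0$ witnessing its regularity, and $\ell=\ell_{z_0}(\mu_0)$. Then $\ell\ne0$, since otherwise both slopes would equal $\operatorname{Re}z_0-\mu_0$. The two laws differ but agree on quadratics, so the union $Y$ of their supports has at least four points. A convex combination of them has support $Y$ and slope zero.

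The functions $1$, $y$, $y^2$ and $(y-\mu_0)/(1+\ell(y-\mu_0))$ are linearly independent on any four points of $Y$. Indeed, clearing the denominator in a vanishing combination gives a polynomial of degree at most three with four roots, which is identically zero. Evaluating it at $y=\mu_0-1/\ell$ shows that the last coefficient vanishes, and then so do the others.

For $(z,\mu)$ near $(z_0,\mu_0)$, we can therefore adjust four masses by solving a nonsingular linear system. This gives a law $P_z^\mu$ on $Y$ with pair $z$ and slope zero at $\ell_z(\mu)$. Its masses are smooth in $(z,\mu)$ and bounded away from zero.

Every admissible wealth factor is at most $1/\min\{\mu,1-\mu\}$. Under $P_z^\mu$, the function $\lambda\mapsto\mathbb E\log(1+\lambda(y-\mu))$ thus has second derivative at most $-\sigma_z^2\min\{\mu,1-\mu\}^2$. Its derivative vanishes at $\ell_z(\mu)$. So, under $P_z^\mu$, every strategy satisfies
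$$\mathbb E[\mathcal R_t(\mu)]\ge c\sum_{\tau\le t}\mathbb E\big(\lambda_\tau(\mu)-\ell_z(\mu)\big)^2.\tag{14}$$

**Step 8: two stakes determine the pair.** The gradient of $z\mapsto\operatorname{Re}(z-\mu)^{-1}$ has direction $\pi+2\arg(z-\mu)$. For distinct $\mu_1,\mu_2$ close to $\mu_0$, the two gradients at $z_0$ are therefore linearly independent. By the inverse function theorem, $\Lambda(z)=(\ell_z(\mu_1),\ell_z(\mu_2))$ satisfies $|z-z'|\le C\|\Lambda(z)-\Lambda(z')\|$ on an open disc around $z_0$. Shrink the disc so that Step 7 holds uniformly on it for $\mu_1$ and $\mu_2$.

Finitely many such discs cover $\Theta$. For small $a$, they also cover the set $G$ of Step 3. One of them contains a subset $G'\subset G$ with $|G'|\ge c|G|$, and we work in that disc.

**Step 9: turn the strategy into a predictor.** Take a strategy whose worst-case regret is $V<\infty$. For $z\in G'$, run it on two independent streams: at $\mu_1$ on $y_\tau\sim P_z^{\mu_1}$, and at $\mu_2$ on $y'_\tau\sim P_z^{\mu_2}$. Let $\mathbb P_z$ be the joint law of the streams.

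Let $\tilde z_\tau\in G'$ minimize the distance from $\Lambda(\tilde z_\tau)$ to the two stakes played at round $\tau$. This choice is predictable and does not use $z$. By the triangle inequality, Step 8 and (14),
$$\sum_{\tau\le t}\mathbb E_z|\tilde z_\tau-z|^2\le CV.$$
Put $q=\prod_{\tau\le t} P^{\mu_1}_{\tilde z_\tau}(y_\tau)\,P^{\mu_2}_{\tilde z_\tau}(y'_\tau)$. The masses are Lipschitz and bounded below, so $\mathrm{KL}(P_z^{\mu_j}\|P_{z'}^{\mu_j})\le C|z-z'|^2$ for $j=1,2$. The chain rule gives $D_z\le CV$ for all $z\in G'$. Then (10) and (11) give $e^{\Phi-CV}\le C$, which is (ii). ∎

### H. Proof of Theorem 3

The pair $z$ of $P_{a,b}$ has $|z-\frac12|^2=\theta/4\in(\frac18,\frac14]$ and $\operatorname{Re}z-\frac12=\theta\beta/4$. Hence $\ell_z(\frac12)=\beta$, unclipped.

**Step 1: prove (i).** Any two pairs of the bank satisfy $|\beta-\beta'|\le8|z-z'|$ and $|\theta-\theta'|\le4|z-z'|$. Distinct indices give $|\theta-\theta'|\ge1/(2N)$ or $|\beta-\beta'|\ge1/N$. So $\gamma\ge1/(8N)$, and Corollary 1 applies.

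**Step 2: prove (ii).** The $N$ laws with $b=0$ are Bernoulli, with means in $[\frac12,\frac34]$ spaced $1/(4N)$ apart. For $t\ge K$, their pairs have $m_t\le5$. By (10) and (12), one of them forces regret at least $\log(N/600)$.

**Step 3: prove (iii).** The $K$ open intervals of radius $d=1/(2K)$ around the values $\beta$ are disjoint. One of them has prior mass at most $1/K$ at $\mu=\frac12$. Work under the corresponding law. Write $M_t(\frac12)/M^*_t(\frac12)=X_1+X_2$, where $X_1$ comes from stakes in that interval and $X_2$ from the rest.

Direct calculation gives, for every admissible $\lambda$,
$$\mathbb E\,\frac{1+\lambda(y-\frac12)}{1+\beta(y-\frac12)}=1.$$
Thus $\mathbb EX_1\le1/K$. By strict Jensen's inequality and the strong law of large numbers, $\log[W_{0,t}(\lambda,\frac12)/W_{0,t}(\beta,\frac12)]\to-\infty$ at $\lambda=\beta\pm d$. This log ratio is concave in $\lambda$ and vanishes at $\beta$, so the convergence is uniform over $|\lambda-\beta|\ge d$. Hence $\mathbb P(X_2>1/K)\to0$, uniformly over priors and over the $K$ laws.

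Since $-\log(X_1+1/K)\le\log K$, Jensen's inequality gives
$$\mathbb E[\overline{\mathcal R}_t]\ge\mathbb E\big[-\log(X_1+\tfrac1K)\big]-\mathbb P(X_2>\tfrac1K)\log K\ge\log\tfrac K2-o(1).\qquad∎$$

### I. Proof of Proposition 2

Let $p_\pm=\frac12\pm h$ with $0<h\le\frac1{20}$, and let $\mathbb E_\pm$ refer to $\mathrm{Bernoulli}(p_\pm)$. Both laws have variance $v=\frac14-h^2$. On a bank drawn from these two pairs, a moment-averaging strategy inserts $v$ and a predictable mean $\bar m_\tau\in[p_-,p_+]$.

**Step 1: mean error has a first-order cost.** At $\mu=\frac14$, the stake is $\kappa x/(v+x^2)\in(0,1)$ with $x=\bar m_\tau-\frac14\in[0.2,0.3]$. It is unclipped, and its derivative in $x$ is at least $\kappa$. Under $p_+$, the slope at every $\lambda\in[0,1]$ is at least $\frac12(\frac37-\frac13)=\frac1{21}$. Using this, and the symmetric argument at $\mu=\frac34$, we get
$$\mathbb E_+[\overline{\mathcal R}_t]\ge\frac\kappa{21}\sum_{\tau\le t}\mathbb E_+(p_+-\bar m_\tau),\qquad \mathbb E_-[\overline{\mathcal R}_t]\ge\frac\kappa{21}\sum_{\tau\le t}\mathbb E_-(\bar m_\tau-p_-).$$

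**Step 2: choose the instances.** For the first claim, use both pairs and $h=1/(20\sqrt t)$. The one-sample KL divergence is at most $9h^2$. By Pinsker's inequality, the two $t$-sample laws are within total variation $\frac12$. Thus $\mathbb E_+\bar m_\tau-\mathbb E_-\bar m_\tau\le h$, and the two regrets sum to at least $\kappa th/21=\kappa\sqrt t/420$.

For the second claim, use only the pair of $p_-$, and take $P=\mathrm{Bernoulli}(p_+)$. Then $\epsilon_K=2h^2/v\le9h^2$, and the regret is at least $2\kappa th/21\ge\kappa t\sqrt{\epsilon_K}/32$. ∎
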